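\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}

\title{Local Minimax Quantum State Tomography\\
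with Bounded Batches and a Rank Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a $d$-dimensional state of rank at most $r$ that is within trace distance $R$ of a known state $\rho$, when each measurement acts on at most $t$ copies. We bound the minimax expected risk and confidence radius from both sides for every center, rank, radius, batch size, sample size, and failure probability $\delta$. The resulting copy complexities differ by a factor $O(\log(2\min\{r,1/R\}))$ at worst, and by $O(\log 2t)$ at constant confidence. They agree up to universal constants when $t\ge r^2/R$ or measurements are unrestricted. In that case accuracy $\varepsilon\le c_0R$ costs
\[
 \Theta\!\left(\frac{d(\Tr\sqrt\rho)^2+drR+\log(1/\delta)}{\varepsilon^2}\right)
\]
copies, which extends a theorem of Li from $r=d$ to every rank. They also agree, for every $t$, at all normalized-projector centers and at constant radius. In particular, rank-$r$ tomography without a local promise costs $\Theta((dr+\log(1/\delta))(1+r/\sqrt t)/\varepsilon^2)$ copies. The lower bounds allow adaptive measurements, and the upper bounds are nonadaptive.
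\end{abstract}
\noindent\textbf{Index terms:} Quantum state tomography, local minimax estimation, bounded-batch measurements, rank constraints, sample complexity.

\section{Introduction}

Consider a source whose output $\sigma$ is certified to be close to a known state $\rho$:
\[
 T(\sigma,\rho)=\tfrac12\norm{\sigma-\rho}_1\le R.
\]
Li~\cite{Li} determined how well $\sigma$ can be reconstructed when all $n$ copies may be measured together. The minimax confidence radius is of order
\begin{equation}\label{eq:Li}
 \min\Bigl\{R,\sqrt{\bigl(d(\Tr\sqrt\rho)^2+d^2R+\log(1/\delta)\bigr)/n}\Bigr\}.
\end{equation}
Two of the questions left open in~\cite{Li} concern natural changes to this model. One asks for the center-dependent rate when only a bounded batch of copies can be measured jointly. The other asks for the rate under a rank constraint at a center with unequal eigenvalues.

Without the local promise, the effect of the batch size $t$ is understood at constant confidence. Rank-$r$ tomography then takes $\Theta(dr(1+r/\sqrt t)/\varepsilon^2)$ copies~\cite{NZ,KLMR}. The hard states behind this rate have nearly flat spectra, so the rate does not show how a batch restriction interacts with the spectrum of a general center.

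We treat both questions in one theorem. The batch size enters through the quantities
\[
 v_k=\frac{k\tau_k}{\sqrt{1+t\tau_k}},\qquad
 \tau_k=R+\sum_{i\ge k}\lambda_i(\rho),\qquad k=1,2,4,\ldots.
\]
A batch contains about $t\tau_k$ copies in the spectral tail beyond index $k$, and only these contribute to the gain from joint measurement at that scale. The same quantities multiply $\log(1/\delta)$. Thus the unit coefficient of the confidence term in~\eqref{eq:Li} is a feature of large batches.

Theorem~\ref{thm:main} contains~\eqref{eq:Li}, and it answers the rank question up to universal constants. It answers the batch question up to one logarithmic factor in general, and up to constants for the centers in Section~\ref{sec:examples}. We do not remove the logarithm for every spectrum; Section~\ref{sec:conclusion} gives an example where it remains.

Section~\ref{sec:model} presents the results and relates them to earlier work, and Section~\ref{sec:facts} contains preliminaries. The constant-confidence converse, the upper bounds, and the confidence converse occupy Sections~\ref{sec:lower}, \ref{sec:upper}, and~\ref{sec:confidence}.

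\section{Problem setting and main results}\label{sec:model}

\subsection{Statistical experiment and loss}

Fix integers $d\ge2$ and $1\le r\le d$, a radius $0<R\le1$, and a state $\rho$ on $\mathbb C^d$ of rank at most $r$. We work in an eigenbasis of $\rho$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$. The unknown state lies in
\[
 \cB=\{\sigma\succeq0:\ \Tr\sigma=1,\ \operatorname{rank}\sigma\le r,\ T(\sigma,\rho)\le R\}.
\]
A \emph{$t$-batch procedure} runs in rounds. Each round applies a POVM to at most $t$ fresh copies, and only classical information is kept afterwards. The POVM and the number of copies may depend on earlier outcomes and on private randomness. At most $n$ copies are used in total, and the output is a state $\widehat\sigma$. Every $t\ge n$ gives the unrestricted collective model.

Taking infima over such procedures, put
\[
 \cR=\inf\sup_{\sigma\in\cB}\E_\sigma T(\widehat\sigma,\sigma),\qquad
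 \cQ(\delta)=\inf\Bigl\{u:\ \sup_{\sigma\in\cB}\Prb_\sigma\{T(\widehat\sigma,\sigma)>u\}\le\delta\Bigr\}.
\]
Let $N(\varepsilon,\delta)$ be the least $n$ for which some procedure has error at most $\varepsilon$ with probability at least $1-\delta$ throughout $\cB$. We write $\ell=\log(1/\delta)$. The symbols $c,C,\lesssim,\asymp$ refer to universal constants.

The \emph{scales} are the powers of two not exceeding $r$. They form a set $\cK$ with largest element $\bar k>r/2$. For $k\in\cK$, define
\[
 \tau_k=R+\sum_{i\ge k}\lambda_i,\qquad f(x)=\frac{x}{\sqrt{1+tx}},\qquad
 v_k=kf(\tau_k),\qquad w_k=k^2f(\tau_k),
\]
and let $\cK_0=\{k\in\cK:t\tau_k\le2\}$. For a nonnegative sequence on $\cK$, write $[x]_p=(\sum_kx_k^p)^{1/p}$. The coefficients of our bounds are
\begin{align*}
 \Gamma&=d(\Tr\sqrt\rho)^2+drR,\\
 \Gamma^-&=\Gamma+d[w]_{1/2}+d[w\mathbf1_{\cK_0}]_{1/3},&\Lambda^-&=1+[v]_1,\\
 \Gamma^+&=\Gamma+d[w]_{1/3},&\Lambda^+&=1+[v]_{1/2}.
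\end{align*}
Finally, let $q_n(G)=\min\{R,\sqrt{G/n}\}$.

\begin{theorem}[Local minimax bounds for every rank and batch size]\label{thm:main}
For all $d,r,R,\rho$ as above, all integers $n,t\ge1$, and $0<\delta\le1/3$,
\begin{gather*}
 c\,q_n(\Gamma^-)\le\cR\le C\,q_n(\Gamma^+),\\
 c\,q_n(\Gamma^-+\Lambda^-\ell)\le\cQ(\delta)\le C\,q_n(\Gamma^++\Lambda^+\ell).
\end{gather*}
The lower bounds use only states of rank exactly $r$. The upper bounds use nonadaptive measurements. Moreover:
\begin{enumerate}
\item[(a)] $\Gamma^+\lesssim\Gamma^-\log(2\min\{t,r,1/R\})$ and $\Lambda^+\lesssim\Lambda^-\log(2\min\{r,1/R\})$.
\item[(b)] If $t\ge r^2/R$, then $\Gamma^\pm\asymp\Gamma$ and $\Lambda^\pm\asymp1$. For such $t$, and for unrestricted measurements, $\cR\asymp q_n(\Gamma)$ and $\cQ(\delta)\asymp q_n(\Gamma+\ell)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Copy complexity]\label{cor:copies}
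There is a universal $c_0>0$ such that, for $0<\varepsilon\le c_0R$ and $0<\delta\le1/3$,
\[
 c\,\frac{\Gamma^-+\Lambda^-\ell}{\varepsilon^2}\le N(\varepsilon,\delta)
 \le C\,\frac{\Gamma^++\Lambda^+\ell}{\varepsilon^2}.
\]
\end{corollary}

\subsection{Consequences and representative centers}\label{sec:examples}

In each case below, the two sides of Corollary~\ref{cor:copies} have the same order for all $t$ and $\delta$. The last two rows assume $r=d$ and $R\le d^{1-a}$, and their constants may depend on $a$.

\begin{center}
\begin{tabular}{P{.33\linewidth}P{.59\linewidth}}
\toprule
Center and radius & Order of $\varepsilon^2N(\varepsilon,\delta)$\\
\midrule
Any center, $R=1$ & $(dr+\ell)(1+r/\sqrt t)$\\[2pt]
Normalized projector of rank $s\le r$, any $R$ &
$(ds+\ell)(1+s/\sqrt t)+drR+(dr+\ell)\,rR/\sqrt{1+tR}$\\[2pt]
$\lambda_i\propto i^{-a}$, $2<a<3$ & $d+d\min\{d^{3-a},\,d^{(5-a)/2}/\sqrt t\}+\ell$\\[2pt]
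$\lambda_i\propto i^{-a}$, $a=3$ & $d\log^3(2+d/\sqrt t)+\ell$\\
\bottomrule
\end{tabular}
\end{center}

In the first row, $\tau_k\asymp1$. In the second, $f(R)\le f(\tau_k)\le f(R)+f(1)\mathbf1_{k\le s}$, and $\tau_k\ge1/2$ for $k\le\max\{1,s/2\}$. All sums are then geometric. For the power laws, $\tau_k\lesssim k^{1-a}$, with equality of orders for $k\le d/2$. Hence $\Gamma\asymp d$, $\Lambda^\pm\asymp1$, and $w_k\asymp\min\{k^{3-a},k^{(5-a)/2}/\sqrt t\}$ for $k\le d/2$.

The first row is the problem without a local promise. It shows that the batch penalty $1+r/\sqrt t$ applies to the confidence term as well as to the dimension term.

The second row shows that localization delays the benefit of joint measurement. Take a pure center, $r=d$, $R\ge1/d$, and constant confidence. Then
\[
 N\asymp\frac{d^2R}{\varepsilon^2}\Bigl(1+\frac{d}{\sqrt{1+tR}}\Bigr).
\]
Batches of up to $1/R$ copies save only a constant factor. To reach the collective rate, batches of order $d^2/R$ are necessary and sufficient, compared with order $d^2$ in the global problem.

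\subsection{Comparison with existing guarantees}

\begin{center}\small
\begin{tabular}{P{.13\linewidth}P{.41\linewidth}P{.36\linewidth}}
\toprule
Work & Guarantee & Position in Theorem~\ref{thm:main}\\
\midrule
\cite{Li} & Every center and confidence level; collective measurements; no rank constraint. & Part (b) with $r=d$.\\
\cite{NZ} & Every rank and batch size; global; constant confidence. & The case $R=1$, $\delta=1/3$.\\
\cite{KLMR} & Every batch size; lower bound near centers $\rho\succeq I/(2d)$; constant confidence. & In a trace-distance ball, such centers have $\Gamma^\pm\asymp d^2(1+d/\sqrt t)$.\\
\cite{PSTW} & $O((dr+\ell)/\varepsilon^2)$ copies; global; collective measurements. & The upper bound in (b) with $R=1$.\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Batches and spectra.}
The study of the $t$-copy tradeoff began with Chen, Li, and Liu~\cite{CLL}, and the optimal full-rank upper bound is due to Pelecanos, Spilecki, and Wright~\cite{PSW}. Zhao~\cite{Zhao} finds minimax rates over spectral-decay classes for nonadaptive single-copy measurements. The rank-constrained local rate at normalized projectors with $r\le d/2$ and collective measurements appears in~\cite[Appendix C]{Li}. We know of no earlier $t$-batch bound at a general center, and of no earlier determination of the confidence cost for general $t$.

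\paragraph{Antecedents of the converses.}
We take from~\cite{Li} the regularized center and the perturbation of its square root. Using the true parameter as a trace-norm witness is due to Acharya \emph{et al.}~\cite{ADLY}, and its weighted form to~\cite{Li}. Lemma~\ref{lem:fisher} adapts the symmetric-subspace argument of Nayak and Zhou~\cite{NZ} from flat spectra to an arbitrary set of columns of an arbitrary square root. Grouping a spectrum into scales is familiar from certification~\cite{CLO}. The confidence converse averages a divergence over random alternatives, as is done in single-copy testing~\cite{FFGO}. It combines a diffusion prior with the Casimir bound on total variance~\cite{DF} and a bound on one-copy marginals also used in~\cite{CLL,KLMR}.

\paragraph{Upper-bound ingredients.}
Projecting away large eigenvalues is used in adaptive fidelity tomography~\cite{CHLLS}. Without its cap, the measurement in Lemma~\ref{lem:batch} is of the quasi-purification and Gaussian type studied through second moments in~\cite{PSTW,NZ}. We add a cap on the height of the Young diagram, which gives exponential moments in the range needed for high confidence.

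\subsection{Proof strategy}

For the first converse we rotate the eigenvectors at scale $k$ by an angle that depends on $k$. If they have total mass $p$, the Fisher information per copy and per direction of rotation is $O(\min\{k,\sqrt{1+tp}\})$. Scales whose combined mass is $O(1/t)$ share a single budget of order one, and this produces the $1/3$-norm in $\Gamma^-$.

For achievability, one unfiltered measurement handles all scales with $k^2\le t\tau_k$ at the collective rate. Each other scale receives its own batches, which are projected onto the corresponding spectral tail. Dividing the copies among the scales gives $\Gamma^+$ and $\Lambda^+$.

For the confidence converse we let the center diffuse inside each spectral block. The expected log-likelihood ratio then decreases at a rate controlled by the height of a Young diagram. No expansion in the size of the perturbation is needed, so $t$ and $\varepsilon$ may be unrelated.

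\section{Preliminaries}\label{sec:facts}

\subsection{Matrix norms and transcripts}

The trace norm of a matrix is at most the sum of the Euclidean norms of its columns. An off-diagonal block $B$ of a Hermitian matrix $H$ satisfies $\norm B_1\le\frac12\norm H_1$. If $\Xi$ has $m$ rows, at most $m$ columns, and independent centered entries in $[-1,1]$, then $\E\norm\Xi_{\op}^2\lesssim m$~\cite[Section 4.4]{V}. We write $\norm H_{(k)}$ for the sum of the $k$ largest singular values of $H$.

With respect to its law under $I/d$, the transcript of a procedure has a density that is a polynomial in $\sigma$ with bounded coefficients. We may therefore differentiate under the integral. In our parametrizations the density is nonnegative on an open parameter set, so its derivative vanishes wherever it does. Conditional scores thus have mean zero, and the Fisher information of the transcript is the expected sum of the informations of the rounds. Relative entropy obeys the analogous chain rule. Refining a POVM cannot decrease either quantity.

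\subsection{Young diagrams and random words}

Schur--Weyl duality gives $(\mathbb C^D)^{\otimes N}=\bigoplus_\alpha V_\alpha\otimes S_\alpha$, where $X^{\otimes N}$ acts on $V_\alpha$ as $\pi_\alpha(X)$. Let $\hgt(\alpha)$ be the number of rows of $\alpha$. Measuring $\alpha$ on $N$ copies of a state gives the RSK shape of a word whose $N$ letters are drawn independently from the spectrum; see~\cite{OW}. The height of this shape is the length of the longest strictly decreasing subsequence. By Greene's theorem~\cite{Greene}, $\alpha_1+\cdots+\alpha_q$ is the largest size of a union of $q$ weakly increasing subsequences.

\begin{lemma}\label{lem:word}
Consider a word of $t$ independent, identically distributed letters. Call a set of letters of total probability at most $3u$ \emph{light}. Let $h'$ be the length of the longest strictly decreasing subsequence of light letters. Let $y_q$ be the largest number of disjoint such subsequences of length $q$. Then
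\[
 \log\E e^{h'}\lesssim\min\{tu,\sqrt{tu}\},\qquad
 \E e^{qy_q}\le2\quad\text{if }q\ge\max\{1,13\sqrt{tu}\}.
\]
In particular, $\E\hgt(\alpha)\lesssim\sqrt N$ for $N$ copies of any state.
\end{lemma}
\begin{proof}
The expected number of such subsequences of length $q$ is at most $\binom tq(3u)^q/q!\le(3tu)^q/q!^2$. Hence $\E e^{h'}\le\sum_{q\ge0}z^q/q!^2\le\min\{e^z,e^{2\sqrt z}\}$ with $z=3etu$. If $q\ge13\sqrt{tu}$, then $(3tu)^q/q!^2\le e^{-2q}$. Disjoint positions are independent, so $\Prb\{y_q\ge y\}\le e^{-2qy}$ and $\E e^{qy_q}\le\sum_{y\ge0}e^{-qy}\le2$.
\end{proof}

\subsection{Spectral scales}

The function $f$ is increasing and subadditive. It satisfies $f(\theta x)\le\sqrt\theta f(x)$ for $\theta\le1$, and $f(x)\asymp\min\{x,\sqrt{x/t}\}$. Let $\Pi$ project onto the first $r$ coordinates, and put
\[
 \rho_0=(1-R/4)\rho+\frac R{4r}\Pi=\operatorname{diag}(\mu_1,\ldots,\mu_d),\qquad p_k=k\mu_k.
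\]
Then $\rho_0$ has rank $r$, $T(\rho_0,\rho)\le R/4$, and $p_{\bar k}\ge R/8$. For $i\le r$ we have $\frac14(\lambda_i+R/r)\le\mu_i\le\lambda_i+R/r$.

Summing over dyadic blocks gives $\tau_k\le10\sum_{k'\ge k}p_{k'}$. Let $g$ be $f$ or the identity, and let $a\in\{1,2\}$ and $\nu\in\{\frac13,\frac12,1\}$. Subadditivity of $g^\nu$ and a geometric sum show that, for every upward-closed $U\subseteq\cK$,
\begin{equation}\label{eq:hardy}
 \sum_{k\in U}\bigl(k^ag(\tau_k)\bigr)^\nu
 \lesssim\sum_{k'\in U}g(p_{k'})^\nu\sum_{k\le k'}k^{a\nu}
 \lesssim\sum_{k\in U}\bigl(k^ag(p_k)\bigr)^\nu.
\end{equation}
Also $\sum_kk\sqrt{\mu_k}\asymp\sum_{i\le r}\sqrt{\mu_i}\asymp\Tr\sqrt\rho+\sqrt{rR}$. Consequently
\begin{equation}\label{eq:Gamma}
 d[k\tau_k]_{1/2}\lesssim d[kp_k]_{1/2}\asymp\Gamma.
\end{equation}

\begin{proof}[Proof of the comparisons in Theorem~\ref{thm:main}(a) and (b)]
Group the scales by the value of $\lfloor\log_2\tau_k\rfloor$. Within a group, $f(\tau_k)$ varies by at most a factor two. The sum of $w_k^{1/3}$, or of $v_k^{1/2}$, over a group is therefore at most a constant times its last term. There are $O(\log(2\min\{r,1/R\}))$ groups, and only $O(\log2t)$ of them contain scales outside $\cK_0$. For a sequence with $M$ terms, H\"older's inequality gives $[x]_{1/3}\le M[x]_{1/2}$ and $[x]_{1/2}\le M[x]_1$. This proves (a).

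If $t\ge r^2/R$, then $v_k\le k\sqrt{\tau_k/t}\le(k/r)\tau_k$, because $R\le\tau_k$. Thus $v_k\le2k/r$, and~\eqref{eq:Gamma} gives $dw_k\lesssim(k/r)\Gamma$. Geometric summation proves (b). Unrestricted measurements correspond to any $t\ge\max\{n,r^2/R\}$.
\end{proof}

\section{A lower bound from scale-dependent rotations}\label{sec:lower}

In this section we prove
\begin{equation}\label{eq:lower}
 \cQ(1/3)\gtrsim q_n(\Gamma^-).
\end{equation}
Markov's inequality gives $\cQ(1/3)\le3\cR$, so this also bounds the expected risk.

\subsection{The information in a set of columns}

For a nonzero $d\times d$ matrix $A$, let $\sigma_A=AA^\dagger/\norm A_{\HS}^2$. Given a procedure, let $\cI_{ji}(A)$ be the Fisher information of its transcript for the parameter $\operatorname{Re}A_{ji}$. Write $A_J$ for the submatrix with column set $J$.

\begin{lemma}\label{lem:fisher}
If $\norm A_{\HS}\ge1$, then for every row $j$ and every set $J$ of columns,
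\[
 \sum_{i\in J}\cI_{ji}(A)\lesssim
 n\min\bigl\{|J|,\ 1+\sqrt t\,\norm{A_J}_{\HS}+t\norm{A_J}_{\op}^2\bigr\}.
\]
\end{lemma}
\begin{proof}
By scaling, assume $\norm A_{\HS}=1$. By the chain rule, it suffices to treat one POVM on $s\le t$ copies, with $s$ in place of $n$. The entries of $A/\norm A_{\HS}$ form a purification of $\sigma_A$ that moves with speed at most one. The quantum Fisher information bound~\cite{BC} therefore gives $\cI_{ji}\le4s$, which is the first estimate.

For the second, refine the POVM to rank-one effects $\ket x\bra x$. Put $u=(A^\dagger)^{\otimes s}x$ and $p=\norm u^2$. The score is $\partial_{ji}p/p$ minus its mean, so $\cI_{ji}\le\int(\partial_{ji}p)^2/p$. For each position $a\le s$, let $u_a=(\bra j_a\otimes(A^\dagger)^{\otimes(s-1)})x$. Then $\partial_{ji}u=\sum_a\ket i_a\otimes u_a$, and Cauchy--Schwarz yields
\begin{equation}\label{eq:score}
 \sum_{i\in J}\frac{(\partial_{ji}p)^2}{p}
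 \le4\max_\psi\Bigl\lVert\sum_a\ket\psi_a\otimes u_a\Bigr\rVert^2
 \le4\max_\psi\sum_a\langle u_a,(1+N_\psi)u_a\rangle.
\end{equation}
Here $\psi$ ranges over unit vectors in $\mathbb C^J$, and $N_\psi$ counts the factors in state $\psi$. For the last step, decompose the sum according to the set $S$ of positions in state $\psi$. The component for $S$ has $|S|$ terms, and in each of them $N_\psi=|S|-1$.

For an integer $q\ge1$, let $B_q$ be the sum, over all $q$-subsets of the $s-1$ positions, of the projector onto $\operatorname{Sym}^q(\mathbb C^J)$ in those positions. Then $\binom{N_\psi}q\preceq B_q$. Hence $N_\psi\preceq q(1+B_q)$ for every $\psi$. Completeness of the POVM gives $\int\ket{u_a}\bra{u_a}=(A^\dagger A)^{\otimes(s-1)}$.

Let $\nu_i$ be the eigenvalues of $A_J^\dagger A_J$, and choose
\[
 q=\bigl\lceil\max\{1,\ 4\sqrt t\,\norm{A_J}_{\HS},\ 15t\norm{A_J}_{\op}^2\}\bigr\rceil,\qquad z=e^2t/q.
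\]
Then $z\nu_i\le1/2$. The generating function of the complete symmetric polynomials $h_q$ gives
\[
 \Tr\bigl[B_q(A^\dagger A)^{\otimes(s-1)}\bigr]=\binom{s-1}qh_q(\nu)
 \le\Bigl(\frac{et}{qz}\Bigr)^q\prod_i\frac1{1-z\nu_i}
 \le e^{-q+2z\norm{A_J}_{\HS}^2}\le1.
\]
So the integral of~\eqref{eq:score} is at most $4s(1+2q)$.
\end{proof}

\subsection{Choose the size of the perturbation at each scale}

Put $b_k=kp_k+k^2f(p_k)$ and $J_k=\{i:k/2<i\le k\}$. Call a scale \emph{good} if $k\le d/2$ and either $k=1$ or $\mu_{k/2}\le128\mu_k$. Let $\cG$ be the set of good scales. For $k\in\cG$ and $i\in J_k$, we have $\mu_i\asymp\mu_k$.

If $\mu_{k/2}>128\mu_k$, then $b_k\le b_{k/2}/2$. Only $\bar k$ can exceed $d/2$, and in that case $b_{\bar k}\le8b_{\bar k/2}$. Hence, for every upward-closed $U\subseteq\cK$,
\begin{equation}\label{eq:good}
 \sum_{\cK}b_k^{1/2}\lesssim\sum_{\cG}b_k^{1/2},\qquad
 \sum_Ub_k^{1/3}\lesssim\max_{\cK}b_k^{1/3}+\sum_{U\cap\cG}b_k^{1/3}.
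\end{equation}
We use one of two designs, each consisting of a set $U$ and weights $x_k$. In both, $\Sigma=\sum_Ux_k$.
\begin{enumerate}
\item[(I)] $U=\cK$ and $x_k=\sqrt{b_k}$. Then $\Sigma^2=[b]_{1/2}$.
\item[(II)] $U=\{k\in\cK:k/2\in\cK_0\}$ and $x_k=(k^2p_k)^{1/3}\bigl(\sum_{k'\in U}(k'^2p_{k'})^{1/3}\bigr)^{1/2}$. Then $\Sigma^2=[k^2p_k\mathbf1_U]_{1/3}$.
\end{enumerate}
In design (II), the definition of $\cK_0$ gives
\begin{equation}\label{eq:lightmass}
 \sum_{k\in U}\sum_{i\in J_k}\mu_i\le2/t,
\end{equation}
so $tp_k\le4$ and $b_k\asymp k^2p_k$ on $U$.

By~\eqref{eq:hardy} and~\eqref{eq:Gamma}, $\Gamma^-$ is at most a constant times the larger of the two values of $d\Sigma^2$. By~\eqref{eq:good}, the good scales carry a constant fraction of $\Sigma$ in design (I). They also do so in design (II), unless its $\Sigma^2$ is $O(\max_kb_k)$, and then design (I) dominates up to a constant. We can therefore fix a design with
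\begin{equation}\label{eq:design}
 d\Sigma^2\gtrsim\Gamma^-,\qquad\sum_{U\cap\cG}x_k\gtrsim\Sigma.
\end{equation}

The ratio $x_k/p_k$ is nondecreasing on $U$. Indeed, in (I) its square is $\mu_k^{-1}\bigl(1+(k^{-2}+t\mu_k/k)^{-1/2}\bigr)$, and in (II) it is proportional to $\mu_k^{-2/3}$. For a small universal $\gamma>0$, set
\[
 \eta=\gamma\min\{\sqrt{d/n},R/\Sigma\},\qquad\theta_k=\eta x_k/p_k.
\]
Then $\theta_k\le\eta x_{\bar k}/p_{\bar k}\le8\gamma$. Implied constants below do not depend on $\gamma$.

\subsection{Construct the family}

Let $F=\bigcup_{k\in U\cap\cG}J_k$, and write $\vartheta_i=\theta_k$ for $i\in J_k$. Let $m=\lceil d/2\rceil$. Take a matrix $\Xi=(\xi_{ji})$ of independent uniform variables on $[-1,1]$, with rows $j>\lfloor d/2\rfloor$ and columns $i\in F$. Define
\[
 A_\Xi=\sqrt{\rho_0}+\sum_{j,i}\xi_{ji}\vartheta_i\sqrt{\mu_i/m}\,\ket j\bra i,\qquad
 \sigma_\Xi=\sigma_{A_\Xi},\qquad \zeta=\sum_{i\in F}\vartheta_i\mu_i.
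\]
Since $A_\Xi$ is a unipotent matrix times $\sqrt{\rho_0}$, every $\sigma_\Xi$ has rank $r$. By~\eqref{eq:design},
\[
 \zeta\asymp\eta\Sigma=\gamma\,q_n(d\Sigma^2).
\]
Put $D=\operatorname{diag}(\vartheta_i\mu_i/\sqrt m)$ and $h=\norm{A_\Xi}_{\HS}^2$. The block of $\sigma_\Xi$ with rows $j>\lfloor d/2\rfloor$ and columns $F$ is $\Xi D/h$. We have
\[
 \norm{\Xi D}_1\le\zeta,\qquad
 0\le h-1\le\sum_{i\in F}\vartheta_i^2\mu_i\le\min\{64\gamma^2,8\gamma\zeta\}.
\]
The quadratic part of $A_\Xi A_\Xi^\dagger$ is positive with trace $h-1$. Hence $T(\sigma_\Xi,\rho_0)\le\zeta+(h-1)\lesssim\gamma R$, and the whole family lies in $\cB$ when $\gamma$ is small.

\subsection{Bound the average information}

For $k\in U\cap\cG$, let $X_k=(nm)^{-1}\sum_{j>\lfloor d/2\rfloor}\sum_{i\in J_k}\E\,\cI_{ji}(A_\Xi)$. The columns $J_k$ of $A_\Xi$ have squared Hilbert--Schmidt norm $O(p_k)$ and expected squared operator norm $O(\mu_k)$. Lemma~\ref{lem:fisher} gives
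\begin{equation}\label{eq:Xk}
 X_k\lesssim\min\{k,\,1+\sqrt{tp_k}+tp_k/k\}
 \lesssim\min\{k,\sqrt{1+tp_k}\}\lesssim k^2p_k/b_k.
\end{equation}
The middle step uses $tp_k/k\le\sqrt{tp_k}$ when $\sqrt{tp_k}\le k$. In design (II), the lemma with $J=F$ and~\eqref{eq:lightmass} also give
\begin{equation}\label{eq:shared}
 \sum_kX_k\lesssim1.
\end{equation}
The information for $\xi_{ji}$ is $I_{ji}=\vartheta_i^2\mu_i\cI_{ji}/m$. Therefore
\begin{equation}\label{eq:average}
 \frac1m\sum_{j,i}\vartheta_i\mu_i\,\E I_{ji}
 \lesssim\frac{n\eta^3}m\sum_{k\in U\cap\cG}\frac{x_k^3X_k}{k^2p_k}
 \lesssim\frac{n\eta^3\Sigma}m\lesssim\gamma^2\zeta.
\end{equation}
In design (I), the second step follows from~\eqref{eq:Xk} and $x_k^3/b_k=x_k$. In design (II), it follows from~\eqref{eq:shared} and $x_k^3/(k^2p_k)=\Sigma$.

\subsection{Decode and complete the lower bound}

Let $\widehat B$ be the corresponding block of $\widehat\sigma$. Let $\widehat\Xi$ minimize $\norm{\widehat B-\Xi'D}_1$ over matrices $\Xi'$ with entries in $[-1,1]$. Then $L_*=\norm{(\Xi-\widehat\Xi)D}_1$ satisfies $L_*\le2\zeta$ and
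\begin{equation}\label{eq:decode}
 L_*\le2\norm{\widehat B-\Xi D}_1\le2T(\widehat\sigma,\sigma_\Xi)+128\gamma^2\zeta.
\end{equation}
For uniform $\xi$, integration by parts gives $\E[\xi g(\xi)]=\frac12\E[(1-\xi^2)g'(\xi)]$. Apply this to $g=\E[\widehat\xi_{ji}\mid\Xi]$, whose derivative in $\xi_{ji}$ is at most $\sqrt{I_{ji}}$ in absolute value. We obtain
\[
 \E[\xi_{ji}(\xi_{ji}-\widehat\xi_{ji})]\ge\tfrac13-\tfrac12\E\sqrt{I_{ji}}.
\]
Sum with the weights $D_{ii}$, and use trace-norm duality, Cauchy--Schwarz, and~\eqref{eq:average}. For small $\gamma$,
\[
 \E[\norm\Xi_{\op}L_*]\ge\E\Tr[\Xi^T(\Xi-\widehat\Xi)D]
 \ge\sqrt m\,\zeta(\tfrac13-C\gamma)\ge\sqrt m\,\zeta/4.
\]
Thus $\E L_*^2\gtrsim\zeta^2$. Since $L_*\le2\zeta$, there is a universal $c_1>0$ with $\Prb\{L_*\ge c_1\zeta\}\ge c_1$. Now fix $\gamma$ with $128\gamma^2\le c_1/2$. By~\eqref{eq:decode}, every procedure has error at least $c_1\zeta/4\gtrsim q_n(\Gamma^-)$ with probability at least $c_1$ at some member of the family.

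Finally, suppose that $n$ copies give error at most $u$ with probability $2/3$. Repeat the procedure a large constant number $C_1$ of times, and select an output within $2u$ of a majority of the outputs. This is a $t$-batch procedure, and its error exceeds $3u$ with probability less than $c_1$. Hence $u\gtrsim q_{C_1n}(\Gamma^-)\gtrsim q_n(\Gamma^-)$, which proves~\eqref{eq:lower}.

\section{Upper bounds from measurements on spectral tails}\label{sec:upper}

\subsection{A batch measurement with exponential moments}

\begin{lemma}\label{lem:batch}
Fix a projector $P$, an integer $a\ge0$, and $u\ge0$, and put $L=a+tf(u)$. Let $\beta>0$, and assume $\beta\le1$ or $L\ge1$. There is a $t$-copy measurement with Hermitian output $Y$, depending on $\beta$ only through whether $\beta\le1$, with the following property. Suppose that the eigenvalues of $P\sigma P$ after the $a$ largest have sum at most $u$. Then every Hermitian $H=PHP$ with $\norm H_{\op}\le1/2$ and $\Tr H^2\le\beta$ satisfies
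\[
 \log\E_\sigma e^{\Tr H(Y-t\sigma)}\le2t\Tr(\sigma H^2)+C\beta L.
\]
\end{lemma}
\begin{proof}
\emph{The measurement.} If $\beta\le1$, put $q=\infty$. Otherwise put $q'=\lceil\max\{1,13\sqrt{tu}\}\rceil$ and $q=a+q'$, so that $q\lesssim L$. Measure $\{P,I-P\}$ on each copy, and keep the $N$ copies found in the range of $P$, which we identify with $\mathbb C^D$. If $N=0$, output zero. Otherwise measure the diagram $\alpha$ and discard $S_\alpha$.

Let $\alpha^\circ$ consist of the first $q$ rows of $\alpha$. Put $h^\circ=\hgt(\alpha^\circ)$ and $j=|\alpha|-|\alpha^\circ|$. By Pieri's rule there is an equivariant isometry
\[
 W:V_\alpha\longrightarrow V_{\alpha^\circ}\otimes(\mathbb C^D)^{\otimes j}.
\]
Apply $W$ and discard the second factor. Let $G$ be a standard complex Gaussian $D\times h^\circ$ matrix. Schur's lemma gives $\E\pi_{\alpha^\circ}(GG^\dagger)=c_\alpha I$, and $c_\alpha>0$ because $GG^\dagger$ has rank $h^\circ$. Measure the POVM with density $\pi_{\alpha^\circ}(GG^\dagger)/c_\alpha$ with respect to the Gaussian law. Output $Y=GG^\dagger-h^\circ I_D$.

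\emph{The moment generating function.} Put $Q=(I-H)^{-1}$, so that $\frac23I\preceq Q\preceq2I$. The substitution $G=Q^{1/2}G'$ shows that integrating $e^{\Tr HY}$ against the last POVM gives the operator
\[
 (e^{-\Tr H}\det Q)^{h^\circ}\pi_{\alpha^\circ}(Q)\preceq e^{\beta h^\circ}\pi_{\alpha^\circ}(Q).
\]
Here we used $-x-\log(1-x)\le x^2$ for $|x|\le1/2$. Equivariance and $I\preceq\frac32Q$ give
\[
 W^\dagger(\pi_{\alpha^\circ}(Q)\otimes I)W\preceq(3/2)^j\pi_\alpha(Q).
\]
Summing over $N$ and $\alpha$, we find
\begin{equation}\label{eq:tilt}
 \E_\sigma e^{\Tr HY}\le(\Tr\sigma Q)^t\;\E'e^{\beta h^\circ+j}.
\end{equation}
Under $\E'$, the diagram $\alpha$ is the RSK shape of the nonblank letters in a word of $t$ independent letters. The blank has probability $(1-\Tr\sigma P)/\Tr\sigma Q$. The other probabilities are the eigenvalues of $Q^{1/2}P\sigma PQ^{1/2}/\Tr\sigma Q$, each at most three times the corresponding eigenvalue of $P\sigma P$. Declare all but the $a$ most likely nonblank letters light. Lemma~\ref{lem:word} applies.

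If $\beta\le1$, then $j=0$ and $h^\circ\le a+h'$. Jensen's inequality gives $\E'e^{\beta h^\circ}\le e^{\beta a}(\E'e^{h'})^\beta\le e^{C\beta L}$.

If $\beta>1$, delete a largest family of disjoint strictly decreasing light subsequences of length $q'$. The remaining word has no strictly decreasing subsequence of length $q$, so it is a union of $q$ weakly increasing subsequences. Greene's theorem gives $j\le q'y_{q'}$. Hence $\E'e^{\beta h^\circ+j}\le2e^{\beta q}\le e^{C\beta L}$.

In both cases, the claim follows from~\eqref{eq:tilt} and $Q\preceq I+H+2H^2$.
\end{proof}

\subsection{Errors in Ky Fan norms}

Apply the measurement to $n'/t$ batches, and let $\overline Y$ be the sum of the outputs divided by $n'$. Let $P'\preceq P$ be a projector with $\Tr\sigma P'\le\tau$. Fix an integer $k\ge1$ and $0<\kappa\le1/2$, and suppose that Lemma~\ref{lem:batch} applies with $\beta=4k\kappa^2$. We claim that $Z=\norm{P'(\overline Y-\sigma)P'}_{(4k)}$ satisfies
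\begin{equation}\label{eq:test}
 Z\le C\,\frac{dk+\chi}{n'\kappa}+C\kappa\Bigl(\tau+\frac{kL}t\Bigr),
 \qquad\Prb\{\chi>x\}\le e^{-k-x}\quad(x\ge0),
\end{equation}
for a nonnegative random variable $\chi$ determined by $Z$.

Indeed, $Z$ is the maximum of $\Tr H_0(\overline Y-\sigma)$ over Hermitian $H_0=P'H_0P'$ with rank at most $4k$ and operator norm at most one. Discretizing eigenvectors and eigenvalues gives a $1/4$-net of this set in operator norm, of size $e^{Cdk}$. The difference of two members is a sum of two Hermitian matrices of rank at most $4k$ and no larger norm. Hence $Z$ is at most twice the maximum over the net. For each net point, the lemma with $H=\kappa H_0$ gives
\[
 \log\E e^{n'\kappa\Tr H_0(\overline Y-\sigma)}\le Cn'\kappa^2(\tau+kL/t).
\]
Markov's inequality and a union bound prove~\eqref{eq:test}.

\subsection{Divide the copies among the scales}

By the comparison in Theorem~\ref{thm:main}(b), we may reduce the batch size so that $t\le\lceil r^2/R\rceil$. Put $\Theta=\Gamma^++\Lambda^+\ell$ and $\epsilon=\sqrt{\Theta/n}$, and let $C_0$ be a large universal constant. If $n<C_0\Theta/R^2$, we output $\rho$, with error at most $R\lesssim q_n(\Theta)$. Otherwise
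\[
 \epsilon\le R/\sqrt{C_0},\qquad n\ge C_0r^2/R\ge C_0t/2.
\]
Let $P_k$ project onto the coordinates $i\ge k$. Every $\sigma\in\cB$ satisfies $\Tr\sigma P_k\le\tau_k$.

Let $k_h$ be the largest scale with $k^2\le t\tau_k$; the scale $1$ has this property. Let $k_1$ be the largest scale not exceeding $\min\{k_h,\max\{1,\ell/d\}\}$. We use only the scales $k\ge k_1$. Put $(P'_{k_1},\tau'_{k_1})=(I,2)$, and $(P'_k,\tau'_k)=(P_k,\tau_k)$ for $k>k_1$. For each of these scales we construct an average $\overline Y_k$, with error
\[
 Z_k=\norm{P'_k(\overline Y_k-\sigma)P'_k}_{(4k)}.
\]

\emph{Scales $k_1\le k\le k_h$.} Take $P=I$ and $a=2k_h$. Take $u=\tau_{2k_h}$ if $2k_h\le r$, and $u=0$ otherwise. The hypothesis of Lemma~\ref{lem:batch} holds on $\cB$. By maximality of $k_h$ we have $1\le L\le4k_h$, and so $kL/t\le4k_h^2/t\le4\tau'_k$.

Run each of the two versions of the measurement on $\lfloor n/(4t)\rfloor$ batches. At scale $k$, put
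\[
 \kappa_k=\sqrt{(dk+\ell)/(n\tau'_k)},
\]
and use the version that corresponds to $\beta=4k\kappa_k^2$. We have $dk>\ell$ for $k_1<k\le k_h$, and $dk_1\le d+\ell$. Together with $\tau'_k\ge R$, this gives $\kappa_k^2\le2/C_0$.

With probability at least $1-\delta/2$, all the variables $\chi_k$ in~\eqref{eq:test} for these scales are at most $\ell+1$. On that event,~\eqref{eq:Gamma} gives
\begin{equation}\label{eq:head}
 \sum_{k_1\le k\le k_h}Z_k\lesssim\sqrt{\frac{d+\ell}n}+\sum_{k\in\cK}\sqrt{\frac{dk\tau_k}n}
 \lesssim\sqrt{\frac{\Gamma+\ell}n}\le\epsilon.
\end{equation}

\emph{Scales $k>k_h$.} Here $k^2>t\tau_k$, so $v_k\ge\tau_k/\sqrt2$. Take $P=P_k$, $a=0$, and $u=\tau_k$. Then $\tau_k+kL/t\le3v_k$. Give this scale $n_k$ fresh copies, where $n_k$ is the largest multiple of $t$ not exceeding $\omega_kn/2$, and
\[
 \omega_k=\frac12\Biggl(\frac{w_k^{1/3}}{\sum_{k'}w_{k'}^{1/3}}+\frac{v_k^{1/2}}{\sum_{k'}v_{k'}^{1/2}}\Biggr).
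\]
The total number of copies is at most $n$. Since $\omega_k\ge dw_k/(2\Theta)$,
\[
 \omega_kn\ge\frac{dkv_k}{2\epsilon^2}\ge\frac{k^2\tau_k}{3\epsilon^2}
 \ge\frac{t\tau_k^2}{3\epsilon^2}\ge\frac{C_0t}3.
\]
Thus $n_k\asymp\omega_kn$, and
\[
 \sum_{k>k_h}\sqrt{dw_k/n_k}\lesssim\sqrt{d[w]_{1/3}/n}\le\epsilon,\qquad
 \ell\sum_{k>k_h}v_k/n_k\lesssim\ell[v]_{1/2}/n\le\epsilon^2.
\]
Choose $\kappa_k=\sqrt{dk/(n_kv_k)}+\ell/(n_k\epsilon)$. The last display gives $\sum_{k>k_h}\kappa_kv_k\lesssim\epsilon$.

We check that~\eqref{eq:test} applies. First, $\kappa_k\lesssim\epsilon/v_k\lesssim\epsilon/R$, so $\kappa_k\le1/2$ for large $C_0$. Second, if $L=tf(\tau_k)<1$, then $t\tau_k<2$ and $v_k\ge kR/2$. In that case $4k\kappa_k^2\lesssim\epsilon^2/(kR^2)$, which is at most one for large $C_0$. Hence
\begin{equation}\label{eq:tail}
 \sum_{k>k_h}Z_k\lesssim\epsilon+\frac\epsilon\ell\sum_{k>k_h}\chi_k.
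\end{equation}
These $\chi_k$ are independent, and $\prod_k\E e^{\chi_k/2}\le\prod_k(1+e^{-k})\le2$. Their sum is therefore at most $2\ell+2\log4$ with probability at least $1-\delta/2$.

\subsection{Combine the estimates}

Output a measurably chosen minimizer $\widehat\sigma$ of $\sum_{k\ge k_1}\norm{P'_k(\overline Y_k-\sigma')P'_k}_{(4k)}$ over $\sigma'$ in the compact set $\cB$. Put $\Delta=\widehat\sigma-\sigma$ and $E_k=P'_k-P'_{2k}$. Then
\[
 \Delta=\sum_{k_1\le k<\bar k}\bigl(E_k\Delta P'_k+P'_{2k}\Delta E_k\bigr)+P'_{\bar k}\Delta P'_{\bar k}.
\]
Each $E_k$ has rank at most $2k$, and $\Delta$ has rank at most $2r<4\bar k$. Every term at scale $k$ thus has trace norm at most $\norm{P'_k\Delta P'_k}_{(4k)}$. The minimizing property gives
\[
 T(\widehat\sigma,\sigma)\le\sum_{k\ge k_1}\norm{P'_k\Delta P'_k}_{(4k)}\le2\sum_{k\ge k_1}Z_k.
\]
By~\eqref{eq:head} and~\eqref{eq:tail}, this is $O(\epsilon)$ with probability at least $1-\delta$. That is the upper bound on $\cQ(\delta)$.

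For the expected risk, run the procedure with $\delta=1/3$ and take expectations in~\eqref{eq:test}. Since $\E\chi_k\le e^{-k}$, the same sums give $\E T(\widehat\sigma,\sigma)\lesssim\epsilon$. Here $\Theta\asymp\Gamma^+$, because $[v]_{1/2}\le[w]_{1/3}$.

\section{Confidence lower bound and copy complexity}\label{sec:confidence}

We write $\Lambda^-$ as a constant term plus a spectral term and treat them separately. As before, $\gamma$ denotes a small universal constant.

\subsection{A two-point bound at fixed rank}

Let $k_*=\lfloor d/2\rfloor$ and $\theta=\gamma q_n(\ell)$, and put
\[
 A=\sqrt{\rho_0}+\theta\sum_{i\le k_*}\sqrt{\mu_i}\,\ket{k_*+i}\bra i.
\]
The state $\sigma_A$ has rank $r$. The purifications given by $A$ and $\sqrt{\rho_0}$ show that its squared fidelity with $\rho_0$ is at least $1/(1+\theta^2)$. Hence $T(\sigma_A,\rho_0)\le\theta$ and $\sigma_A\in\cB$. Since $\sum_{i\le k_*}\mu_i\ge1/3$, the off-diagonal block gives $T(\sigma_A,\rho_0)\ge\theta/6$.

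A procedure with confidence radius below $\theta/12$ would distinguish the two states with both errors at most $\delta$. Monotonicity of fidelity would give $e^{-\gamma^2\ell}\le4\delta(1-\delta)$. For small $\gamma$ this fails at every $\delta\le1/3$. Thus
\begin{equation}\label{eq:twopoint}
 \cQ(\delta)\gtrsim q_n(\ell).
\end{equation}

\subsection{A diffusion prior}

\begin{lemma}\label{lem:diffusion}
For $m\ge2$ and $0<\theta\le1$, there are a random positive definite state $X$ on $\mathbb C^m$ and a random Hermitian matrix $B'$ with the following properties.
\begin{enumerate}
\item[(i)] For every state $\omega$ supported on $V_\alpha\otimes S_\alpha\subseteq(\mathbb C^m)^{\otimes N}$,
\[
 \E\log\Tr[\omega(mX)^{\otimes N}]\ge-2\theta^2N\hgt(\alpha)/m.
\]
\item[(ii)] $\E\norm{X-I/m-B'}_1\lesssim\theta^2$, $\E\norm{B'}_1\asymp\theta$, and $\E\norm{B'}_1^2\lesssim\theta^2$.
\end{enumerate}
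\end{lemma}
\begin{proof}
Let $(H_a)$ be an orthonormal basis of the traceless Hermitian matrices, and let $B$ be standard Brownian motion in that space. Solve the It\^o equation $dg=dB\,g$ with $g(0)=I$. The solution is invertible. At time $\theta^2/m$, put $X=g^\dagger g/\Tr g^\dagger g$ and $B'=2B/m$.

(i) The logarithm in the statement equals
\[
 \Phi(g)=\log\Tr[g^{\otimes N}\omega(g^\dagger)^{\otimes N}]-N\log\Tr[gg^\dagger/m],\qquad\Phi(I)=0.
\]
This function is invariant under scaling of $g$, and $\sum_aH_a^2$ is a scalar. The generator therefore acts on it as $\frac12\sum_a\partial_u^2\Phi(e^{uH_a}g)|_{u=0}$, which equals
\[
 2\sum_a\Var_{\omega_g}(E_a)-2N\sum_a\Var_{gg^\dagger/\Tr gg^\dagger}(H_a).
\]
Here $E_a$ is the sum of $H_a$ over the $N$ positions, and $\omega_g$ is the normalization of $g^{\otimes N}\omega(g^\dagger)^{\otimes N}$. The state $\omega_g$ is still supported on $V_\alpha\otimes S_\alpha$. Adding $I/\sqrt m$ to the basis changes neither sum of variances. The second sum is at most $m$.

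Let $\alpha'$ be the transposed diagram. The sum of all transpositions acts on $S_\alpha$ as the total content $\frac12(\sum_i\alpha_i^2-\sum_i\alpha_i'^2)$. Hence, for the completed basis,
\[
 \sum_aE_a^2=Nm+\sum_i\alpha_i^2-\sum_i\alpha_i'^2\qquad\text{on }V_\alpha\otimes S_\alpha.
\]
Let $M$ be the sum of the one-copy marginals of $\omega_g$. In an eigenbasis of $M$, its spectrum is an average of weights of $V_\alpha$, and each weight is majorized by $\alpha$. Thus
\[
 \sum_a(\Tr\omega_gE_a)^2=\norm M_{\HS}^2\le\sum_i\alpha_i^2.
\]
The generator is therefore at least $-2\sum_i\alpha_i'^2\ge-2N\hgt(\alpha)$. The martingale part of $\Phi(g)$ has bounded integrands, so It\^o's formula proves (i).

(ii) It\^o's isometry gives $\E\norm{g-I}_{\HS}^2\lesssim m\theta^2$ and $\E\norm{g-I-B}_{\HS}^2\lesssim m\theta^4$. Expanding $g^\dagger g$ yields $\E\norm{g^\dagger g-I-2B}_1\lesssim m\theta^2$. Since $B$ is traceless,
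\[
 \norm{X-g^\dagger g/m}_1=|1-\Tr g^\dagger g/m|\le\norm{g^\dagger g-I-2B}_1/m.
\]
This proves the first estimate. The Gaussian matrix $B$ has $\E\Tr B^2\asymp m\theta^2$ and $\E\Tr B^4\lesssim m\theta^4$. H\"older's inequality gives $\E\norm B_1\gtrsim m\theta$, while $\E\norm B_1^2\le m\E\Tr B^2\lesssim m^2\theta^2$.
\end{proof}

\subsection{The batch-dependent confidence term}

Put $y_k=kf(p_k)$ and $V=\sum_{k\ge4}y_k$. Since $p_k\le1$,~\eqref{eq:hardy} gives $\Lambda^-\lesssim1+V$. If $r<4$, then~\eqref{eq:twopoint} suffices. Assume $r\ge4$, and let all sums run over the scales $k\ge4$. Set
\[
 \epsilon=\gamma q_n(V\ell),\qquad\theta_k=\frac{\epsilon y_k}{Vp_k}.
\]
The ratio $y_k/p_k=(k^{-2}+t\mu_k/k)^{-1/2}$ is nondecreasing. Hence $\theta_k\le\epsilon/p_{\bar k}\le8\gamma$. Also $\sum_k\theta_kp_k=\epsilon$.

\emph{The alternatives.} The block $J_k$ has dimension $m_k=k/2$. Write
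\[
 \rho_0=\sum_k\frac{p_k}2\frac{I_{J_k}}{m_k}+\rho_1,\qquad\rho_1\succeq0.
\]
Draw independent states $X_k$ on these blocks from Lemma~\ref{lem:diffusion}, with parameters $\theta_k$. The state $\sigma_X=\sum_k(p_k/2)X_k+\rho_1$ has the same support as $\rho_0$, and
\[
 T(\sigma_X,\rho_0)=\tfrac14\sum_kp_k\norm{X_k-I/m_k}_1.
\]
The variable $\frac14\sum_kp_k\norm{B'_k}_1$ has mean of order $\epsilon$ and second moment $O(\epsilon^2)$. It differs from $T(\sigma_X,\rho_0)$ by $O(\gamma\epsilon)$ in expectation. By the Paley--Zygmund and Markov inequalities, there is a universal $c_2>0$ such that, for all small $\gamma$, the event
\[
 \mathcal E=\{c_2\epsilon\le T(\sigma_X,\rho_0)\le\epsilon/c_2\}
\]
has probability at least $c_2$. On this event $\sigma_X\in\cB$, provided $\gamma\le c_2/2$.

\emph{The divergence.} Let $\Prb_0$ and $\Prb_X$ be the transcript laws under $\rho_0$ and $\sigma_X$. Attach to each copy a classical label that names its component, either $X_k$ or $\rho_1$. The labels have the same law under both hypotheses, and a procedure may ignore them.

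Consider a round with $s\le t$ copies, of which $N_k$ carry label $k$. Reveal the labels and the diagram $\alpha^{(k)}$ of each group of $N_k$ copies. This measurement commutes with all the states involved. It therefore leaves the law of the original outcome unchanged and can only increase the divergence.

The likelihood ratio of a refined outcome has the form $\Tr[\omega\bigotimes_k(m_kX_k)^{\otimes N_k}]$. Here $\omega$ is a state that does not depend on $X$ and is supported on the product of the isotypic subspaces. Insert the factors one block at a time. The $k$th step multiplies the ratio by $\Tr[\omega'(m_kX_k)^{\otimes N_k}]$, where $\omega'$ is a state on the $\alpha^{(k)}$-isotypic subspace that is independent of $X_k$. By Lemma~\ref{lem:diffusion}(i) and Lemma~\ref{lem:word}, the divergence of the round, averaged over $X$, is at most
\[
 \sum_k\frac{2\theta_k^2}{m_k}\E_0[N_k\hgt(\alpha^{(k)})]
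 \lesssim\sum_k\frac{\theta_k^2}k\E N_k^{3/2}
 \le s\sum_k\frac{\theta_k^2p_k\sqrt{1+tp_k}}k=\frac{s\epsilon^2}V.
\]
The last inequality uses $\E N_k^{3/2}\le(\E N_k\,\E N_k^2)^{1/2}$ for the binomial variable $N_k$.

In the chain rule for $\mathrm{KL}(\Prb_0\Vert\Prb_X)$, the history is drawn from $\Prb_0$ and is independent of $X$. Hence, also for adaptive procedures,
\[
 \E_X\mathrm{KL}(\Prb_0\Vert\Prb_X)\lesssim n\epsilon^2/V\le\gamma^2\ell.
\]

\emph{Conclusion.} Divergences are nonnegative, so some $X\in\mathcal E$ has $\mathrm{KL}(\Prb_0\Vert\Prb_X)\lesssim\gamma^2\ell$. A procedure with confidence radius below $c_2\epsilon/2$ would distinguish $\rho_0$ from $\sigma_X$ with both errors at most $\delta$. This would force
\[
 \mathrm{KL}(\Prb_0\Vert\Prb_X)\ge(1-2\delta)\log\frac{1-\delta}\delta\gtrsim\ell,
\]
which is impossible for small $\gamma$. Thus $\cQ(\delta)\gtrsim q_n(V\ell)$. Combine this with~\eqref{eq:lower} and~\eqref{eq:twopoint}, using $q_n(x+y+z)\le\sqrt3\max\{q_n(x),q_n(y),q_n(z)\}$. The proof of Theorem~\ref{thm:main} is complete.

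\subsection{Copy complexity}

Take $c_0$ smaller than the lower constant $c$ in Theorem~\ref{thm:main}. Suppose that $n\ge1$ copies suffice for accuracy $\varepsilon\le c_0R$. Then $c\,q_n(\Gamma^-+\Lambda^-\ell)\le\varepsilon<cR$, so the minimum in $q_n$ is not $R$. This gives $n\ge c^2(\Gamma^-+\Lambda^-\ell)/\varepsilon^2$. The same inequality excludes $n=1$, since $\Gamma^-\ge1$, and hence also $n=0$. The upper bound in Corollary~\ref{cor:copies} follows by taking $n$ to be a large constant multiple of $(\Gamma^++\Lambda^+\ell)/\varepsilon^2$.

\section{Conclusion and future work}\label{sec:conclusion}

With collective measurements, a rank bound replaces $d^2R$ by $drR$ in the local minimax coefficient at every center. With bounded batches, the additional cost is described by the sequence $k\tau_k/\sqrt{1+t\tau_k}$, which affects both the dimension term and the confidence term. Adaptivity between batches can save at most the logarithmic factors in Theorem~\ref{thm:main}(a).

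These factors remain open. Our procedure divides its copies among the scales, while the converse forces such a division only for the dimension term on $\cK_0$. The difference matters when many scales are equally costly. For example, take $\lambda_i\propto\max\{i,s\}^{-5}$, $t=s$, $r=d\ge s^2$, and $R$ sufficiently small. Then $w_k\asymp s^{3/2}$ for $s\le k\le s^{5/4}$, and $\Gamma^+/\Gamma^-\asymp\log s$. To close the gap, one must decide how far a single batch measurement can gain at several scales at once.

A second question is computational. Our estimator minimizes over a rank-constrained set, and we make no claim about its running time.

\end{document}
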